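# Sharp Monte Carlo budgets for the importance sampling estimator of moment independent importance measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Derennes, Morio and Simatos estimate Borgonovo's index by building kernel density estimates from $N$ model runs and integrating their difference with $N'$ importance samples. They obtain only partial results on strong consistency when $N$ and $N'$ grow together. We determine the required budgets for a Gaussian kernel of bandwidth $h=\kappa N^{-a}$, a group of $m-1$ inputs with $0<a<1/m$, and one sequence of draws from a fixed continuous positive density. For bounded models with a bounded input density, we give a necessary and sufficient series test, whose threshold is $N'\asymp h^{-1}\ln\ln N$. Just below it, a $C^\infty$ additive model makes the estimator diverge. For regularly varying budgets of index $b$ and regular sampling densities, such as Gaussian or Student ones, the estimator is strongly consistent for all absolutely continuous models if and only if $b>am$. Finally, the version that estimates the optimal sampling density is almost surely unbounded for correlated Gaussian pairs, when it uses $N$ pilot points, power bandwidths, polynomial $N'$ and fresh draws for each $N$.

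**Keywords:** Importance sampling, Borgonovo's index, kernel density estimation, strong consistency, lower bounds.

## 1. Introduction

Global sensitivity analysis measures the influence of random inputs on the output of a computer code. Borgonovo's index [1] does so through the total variation distance between the joint law of input and output and the product of their marginals. Several estimators compute it from a single set of model runs [2, 3, 4].

The estimator of Derennes, Morio and Simatos [4] has two stages. It first estimates the densities from $N$ runs, and then computes an integral from $N'$ importance samples. It is strongly consistent if $N'\to\infty$ first and $N\to\infty$ afterwards. As its authors note, the two sizes grow together in applications. Their Propositions 3 and 4 treat this regime for a fixed sampling density and for bounded, twice differentiable model densities. When the sampling density has unbounded support, they also need moment conditions and an *upper* bound on $N'$. Their final error bound contains a term $h^2(N')^\beta$ with $\beta>2$, so it is useful only if $N'h\to0$.

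General results do not settle the question. The kernel stage converges in $L^1$ for every density [5]. However, the classical strong law for a varying integrand, due to Maker [6], requires an integrable envelope. The sample size needed by importance sampling was studied by Chatterjee and Diaconis [7], and Beh et al. [8] recently gave an exact criterion for triangular schemes. These two works concern convergence in probability, which holds here for every budget (Remark 1).

For kernel estimates of the optimal sampling density [9], Delyon and Portier [10] prove convergence when a defensive component is added. Aeckerle-Willems et al. [11] bound the mean error. They also give a lower bound in which the pilot size is fixed and the target changes with the sample size.

This paper finds the budgets that guarantee strong consistency without any smoothness, for power bandwidths and a fixed sampling density. It turns out that $N'$ must be bounded from *below*, and that the threshold depends on the tails of the model. One of our thresholds contains a factor $\ln\ln N$. Its closest precedent is Deheuvels' condition $nh/\ln\ln n\to\infty$ for the pointwise strong consistency of a kernel estimate [12]. Here the constraint falls on the integration sample, and an arbitrarily small multiple of $\ln\ln N$ is enough.

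Section 2 recalls the estimator. Section 3 states the thresholds and the matching counterexamples. Section 4 treats the estimated optimal sampling distribution recommended in [4], and Section 5 concludes. The proofs are in the appendices.

## 2. Borgonovo's index and its importance sampling estimator

Let $Y=\Phi(X_1,\dots,X_d)$, let $I$ be a nonempty strict subset of $\{1,\dots,d\}$, and put $m=|I|+1$. By a *model* we mean such a system in which $Z=(X_I,Y)$ has a density $f$ on $\mathbb R^m$. The density $f_X$ of $X_I$ is known, and $f_Y$ denotes that of $Y$. Borgonovo's index is
$$\delta=\tfrac12\|s\|_1,\qquad s(x,y)=f(x,y)-f_X(x)f_Y(y).$$
All our counterexamples also satisfy the stronger standing assumption of [4], that $(X_J,Y)$ has a density for every strict subset $J$.

Let $K_h$ be the $N(0,h^2\mathrm{Id})$ density, in the dimension of its argument. As in Propositions 3 and 4 of [4], we use a common bandwidth. Throughout the paper it is
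$$h_N=\kappa N^{-a},\qquad \kappa>0,\quad 0<a<1/m .$$
A *budget* is a nondecreasing sequence of positive integers $N'=N'(N)$ tending to infinity. The scheme is as follows.

**Step 1.** Generate i.i.d. copies $Z^i=(X_I^i,Y^i)$, $i\ge1$, of $Z$.

**Step 2.** Compute
$$\hat f_N=\frac1N\sum_{i\le N}K_{h_N}(\cdot-Z^i),\qquad \hat f_{Y,N}=\frac1N\sum_{i\le N}K_{h_N}(\cdot-Y^i),\qquad \hat s_N=\hat f_N-f_X\hat f_{Y,N}.$$

**Step 3.** Let $U^1,U^2,\dots$ be one i.i.d. sequence with a fixed density $g>0$, independent of the data $(Z^i)$. Set
$$\nu_n(\varphi)=\frac1n\sum_{k\le n}\frac{\varphi(U^k)}{g(U^k)},\qquad \hat\delta_N=\tfrac12\,\nu_{N'}(|\hat s_N|).$$

**Remark 1.** Given the data, $|\hat\delta_N-\frac12\nu_{N'}(|s|)|$ has mean at most $\frac12\|\hat s_N-s\|_1$, which tends to $0$. Hence $\hat\delta_N\to\delta$ in probability for every model and every budget. The thresholds below concern almost sure convergence, the mode studied in [4].

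## 3. Strong consistency with a fixed sampling distribution

### 3.1. Bounded models

Put $\lambda_j=N'(2^j)\,h_{2^j}$ and consider the condition
$$\sum_{j\ge1}e^{-C\lambda_j}<\infty\quad\text{for some }C>0. \tag{S}$$
It holds if $\liminf N'h_N/\ln\ln N>0$, and it fails if $N'h_N/\ln\ln N\to0$.

**Theorem 2.** *Assume that $g$ is continuous and positive, and let $N'$ be any budget.*

1. *If (S) holds, then $\hat\delta_N\to\delta$ a.s. for every model in which the random vector $Z$ and the density $f_X$ are bounded.*
2. *If (S) fails, then $\limsup\hat\delta_N=\infty$ a.s. for some model*
$$Y=X_1+\dots+X_{m-1}+\psi(X_m),\qquad I=\{1,\dots,m-1\}, \tag{1}$$
*with independent uniform inputs on $[0,1]$ and an increasing $\psi:[0,1]\to[0,1]$. If moreover $\inf_N N'h_N>0$, then $\psi$ can be chosen $C^\infty$.*

The idea behind the second part is that some of the law of $Z$ can lie very close to a hypersurface. The kernel spreads this mass over a slab of volume of order $h$, which receives about $N'h$ integration points. When (S) fails, the slab infinitely often receives far too many.

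### 3.2. General models

For unbounded models we need some regularity of $g$ in its tails:
$$g\text{ is positive, bounded and }C^1,\qquad |\nabla\ln g|\le C(1+|\ln g|),\qquad \int g^\alpha<\infty\ \text{ for some }\alpha\in(0,1). \tag{G}$$
Gaussian and Student densities satisfy (G). The integrability condition already appears in [4, Proposition 4].

**Theorem 3.** *Assume that $g$ satisfies (G) and that the budget is regularly varying with index $b\ge0$, for instance $N'=\lceil N^b\rceil$ with $b>0$.*

1. *If $b>am$, then $\hat\delta_N\to\delta$ a.s. for every model.*
2. *If $b>a$, then $\hat\delta_N\to\delta$ a.s. for every model such that $f_X$ is bounded and $\mathbb E|\ln g(Z)|<\infty$.*
3. *If $b\le am$, then $\limsup\hat\delta_N=\infty$ a.s. for some model with $m$ independent uniform inputs.*

By Theorem 2, the conclusion of part 2 fails when $b<a$. For a Student density $g$, part 2 asks only for a logarithmic moment of $Z$.

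Since $am<1$, part 1 covers $N'=N$ for every group size. This budget is excluded by [4, Proposition 4], yet under (G) it needs no boundedness, smoothness or moment assumption on the model. The counterexamples have unbounded joint densities, so they do not contradict [4].

For a single input and the usual exponent $a=1/6$, the thresholds are as follows.

| Class of models | Critical budget |
|---|---|
| $Z$ and $f_X$ bounded | $N^{1/6}\ln\ln N$ |
| $f_X$ bounded, $\ln g(Z)$ integrable | exponent $1/6$ |
| All models, or all models with uniform inputs | exponent $1/3$, which itself fails |

## 4. The estimated optimal sampling distribution

The estimator recommended in [4] replaces $g$ by an estimate of $|\hat s_N|/\|\hat s_N\|_1$. We take $m=2$ and a pilot sample of size $N$, as in Section 5 of [4].

Draw $V^1,\dots,V^N$ from $g_0=f_X\hat f_{Y,N}$ and set
$$\omega_i=\frac{|\hat s_N(V^i)|}{g_0(V^i)},\qquad \hat g=\frac{\sum_i\omega_iK_{\tilde h}(\cdot-V^i)}{\sum_i\omega_i}.$$
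Then $\hat\delta_N^{\rm Opt}$ is half the average of $|\hat s_N|/\hat g$ over $N'$ draws from $\hat g$. We set it to $0$ if all the weights vanish.

**Theorem 4.** *Assume that:*

1. *$Z$ is a centered nondegenerate Gaussian pair with nonzero correlation;*
2. *$\tilde h=\tilde\kappa N^{-\eta}$ with $\tilde\kappa>0$ and $0<\eta<1/2$;*
3. *$N'$ grows at most polynomially;*
4. *given the data, the pilot and final draws for different $N$ are independent.*

*Then $\limsup_N N^{-\eta/2}\hat\delta_N^{\rm Opt}>0$ a.s.*

This applies to the Gaussian toy model $Y=X_1+X_2$ of [4]. In this setting, no polynomial budget makes the recommended estimator strongly consistent.

**Remark 5.** A defensive mixture, in the sense of Hesterberg [13], removes the problem. Suppose that the sampling density at size $N$ is at least $\varepsilon(\hat f_N+f_X\hat f_{Y,N})$ for a fixed $\varepsilon>0$. The summands are then at most $1/\varepsilon$. Hoeffding's inequality and the Borel–Cantelli lemma give strong consistency for every model once $N'/\ln N\to\infty$. In particular, the lower bounds of Section 3 do not extend to all data-dependent sampling densities.

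## 5. Conclusion

For power bandwidths and a fixed sampling density, the assumptions of [4] on the model can be replaced by a condition on the integration budget. This condition is the series test (S) for bounded models with a bounded input density. Under (G) and regular variation, it is $b>am$ for general models. Neither condition can be weakened, even for uniform inputs. We have not treated data-driven bandwidths, nor the boundary case $b=a$ for the class in part 2 of Theorem 3.

## Appendix A. Preliminary results

The letters $c,C$ denote positive constants that may change from line to line. We write $|E|$ for the Lebesgue measure of a set $E$.

### A.1. A criterion for convergence

Let $\mathcal N_j=\{N:2^{j-1}<N\le2^j\}$ and $H_j=h_{2^{j-1}}$. Let $\hat\mu_j$ be the empirical measure of $Z^1,\dots,Z^{2^j}$, and put $\varphi_j=\hat\mu_j*K_{H_j}$. Define $\varphi_j^Y$ in the same way from the $Y^i$. For $N\in\mathcal N_j$ we have $K_{h_N}\le2^{am}K_{H_j}\le2K_{H_j}$. Therefore
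$$\Delta_j:=\max_{N\in\mathcal N_j}(\hat f_N-f)_+\le4\varphi_j,\qquad \Delta_j^Y:=f_X\max_{N\in\mathcal N_j}(\hat f_{Y,N}-f_Y)_+\le4f_X\varphi_j^Y. \tag{A.1}$$

**Lemma 6.** *Almost surely, $\|\hat s_N-s\|_1\to0$ and $\int(\Delta_j+\Delta_j^Y)\to0$. Moreover, $\hat\delta_N\to\delta$ a.s. provided that*
$$\max_{N\in\mathcal N_j}\nu_{N'(N)}(\Delta_j+\Delta_j^Y)\to0\quad\text{a.s.} \tag{A.2}$$

*Proof.* At a Lebesgue point $u$ of $f$, we have $f*K_h(u)\to f(u)$. The summands of $\hat f_N(u)$ lie in $[0,h_N^{-m}]$ and have bounded mean. By Bernstein's inequality, a fixed deviation of $\hat f_N(u)$ from its mean has probability at most $2\exp(-cNh_N^m)$, which is summable. By Fubini's theorem, almost surely $\hat f_N\to f$ almost everywhere, and hence in $L^1$ by Scheffé's lemma. The same argument applies to $\hat f_{Y,N}$, $\varphi_j$ and $\varphi_j^Y$.

Since $\Delta_j\to0$ almost everywhere and $\Delta_j\le\min(\Delta_j,4f)+4|\varphi_j-f|$, we get $\int\Delta_j\to0$. Likewise $\int\Delta_j^Y\to0$.

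The negative parts are handled by Maker's argument [6]. Put
$$D_M=\sup_{N\ge M}\big[(f-\hat f_N)_++f_X(f_Y-\hat f_{Y,N})_+\big]\le f+f_Xf_Y .$$
Dominated convergence gives $\int D_M\to0$. For $N\in\mathcal N_j$ with $N\ge M$,
$$|2\hat\delta_N-\nu_{N'}(|s|)|\le\nu_{N'}(D_M)+\nu_{N'}(\Delta_j+\Delta_j^Y).$$
Apply the strong law to $|s|$ and to each $D_M$, conditionally on the data, and then let $M\to\infty$. ∎

For a fixed integrable $\varphi\ge0$, the sequence $\nu_n(\varphi)$ is a reverse martingale. Doob's inequality gives $\mathbb P(\sup_n\nu_n(\varphi)>\varepsilon)\le\varepsilon^{-1}\int\varphi$. Hence, for nonnegative functions $R_j$ determined by the data,
$$\sum_j\int R_j<\infty\quad\Longrightarrow\quad\sup_n\nu_n(R_j)\to0\ \text{ a.s.} \tag{A.3}$$

We also dominate $\varphi_j$ by shifted histograms. Let $\rho_j$ be the integer power of $2$ in $(H_j/2,H_j]$. Let $Q_j(u)$ be the half-open dyadic cube of side $\rho_j$ containing $u$. For $v\in\mathbb Z^m$, the function
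$$\chi_{j,v}(u)=\rho_j^{-m}\,\hat\mu_j(Q_j(u)+\rho_jv)$$
is a probability density. Points of $Q_j(u)+\rho_jv$ are at distance at least $\rho_j(|v|-\sqrt m)$ from $u$, so
$$4\varphi_j\le\sum_vc_v\chi_{j,v},\qquad c_v=Ce^{-c|v|^2}. \tag{A.4}$$
The same bound holds for $\varphi^Y_j$ in dimension one.

### A.2. A criterion for divergence

**Lemma 7.** *Let $R,\Gamma\ge1$, $p\in(0,1]$ and $\theta_*>0$. There is a constant $C_*=C_*(R,\Gamma,p,\theta_*)$ with the following property. Consider a model with $f_X\le1$, a number $\gamma>0$, sizes $N_1<\dots<N_L$ and sets $E_1,\dots,E_L\subset\mathbb R^m$. Put $n_l=N'(N_l)$ and $\theta_l=n_l\gamma|E_l|$. Assume that:*

- *(a) $n_l\ge\frac32n_{l-1}$ for $l\ge2$;*
- *(b) for every $l$, we have $\gamma/\Gamma\le g\le\gamma$ on $E_l$, $\theta_l\ge\theta_*$ and $\gamma|E_l|\le1/C_*$;*
- *(c) for every $l$, with $h=h_{N_l}$, we have $N_lh^m\ge R|E_l|/p$ and*
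$$f*K_h(x,y)\ge\frac p{|E_l|},\qquad f_Y*K_h(y)\le\frac p{R|E_l|}\qquad\text{for }(x,y)\in E_l;$$
- *(d) $\sum_le^{-C_*\theta_l}\ge\ln R$.*

*Then $\mathbb P(\max_l\hat\delta_{N_l}\ge R/8)\ge1-9/R$.*

*Proof.* Put $n_0=0$, and let $S_l$ count the $k\in(n_{l-1},n_l]$ with $U^k\in E_l$. The $S_l$ are independent. Each is binomial, with parameters $(n,\pi)$ satisfying $n\ge n_l/3$ and $\theta_l/(3\Gamma)\le n\pi\le\theta_l$.

Let $k_l=\lceil R\theta_l/p\rceil$ and $A=R/p+1/\theta_*$, so that $k_l\le A\theta_l$. If $C_*\ge3A$, then (b) gives $k_l\le n$ and $\pi\le1/2$. For $C_*$ large enough, it follows that
$$\mathbb P(S_l=k_l)\ge(n\pi/k_l)^{k_l}(1-\pi)^n\ge(3\Gamma A)^{-A\theta_l}e^{-2\theta_l}\ge e^{-C_*\theta_l}.$$
We also have $\nu_{n_l}(1_{E_l})/|E_l|\ge S_l/\theta_l$. By (d), with probability at least $1-1/R$ there is thus an $l$ such that
$$M:=p\,\nu_{n_l}(1_{E_l})/|E_l|\ge R .$$

Condition on $(U^k)$, take the first such $l$, and write $N=N_l$, $h=h_N$, $E=E_l$ and $\nu=\nu_{n_l}$. The variable $\nu(1_E\hat f_N)$ is an average of $N$ i.i.d. terms with values in $[0,h^{-m}\nu(1_E)]$ and mean at least $M$. By Chebyshev's inequality, it is below $M/2$ with probability at most
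$$\frac{4\nu(1_E)}{Nh^mM}\le\frac4R .$$
The variable $\nu(1_Ef_X\hat f_{Y,N})$ has mean at most $M/R$, so it exceeds $M/4$ with probability at most $4/R$. Outside these two events, $2\hat\delta_N\ge\nu(1_E\hat s_N)\ge M/4$. ∎

Suppose that one model satisfies the lemma with $R=2^r$ for every $r\ge1$. Then $\sup_N\hat\delta_N=\infty$ a.s., and so $\limsup\hat\delta_N=\infty$ a.s. We call the construction for a given $r$ *stage $r$*.

## Appendix B. Proof of Theorem 2

### B.1. Convergence

Let $A=\sup f_X$. The support of $X_I$ meets $O(\rho_j^{1-m})$ dyadic cubes of side $\rho_j$ in $\mathbb R^{m-1}$. By Chernoff's bound, each of them has empirical mass above $2A\rho_j^{m-1}$ with probability at most $\exp(-2^jA\rho_j^{m-1}/3)$. Hence, almost surely for large $j$, we have $\chi_{j,v}\le2A/\rho_j$ for all $v$. Also $\varphi_j^Y\le1/H_j$. Then (A.1) and (A.4) give
$$\Delta_j+\Delta_j^Y\le C/H_j .$$

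Take a box containing the support of $Z$, and enlarge it by $1$ in every direction to get a compact box $B$. By (A.1), $\int_{B^c}(\Delta_j+\Delta_j^Y)\le Ce^{-c/H_j^2}$. So (A.3) disposes of the part outside $B$.

It remains to treat $R_j=1_B(\Delta_j+\Delta_j^Y)$. Condition on the data. We have $R_j/g\le b_j:=C/H_j$, and $\epsilon_j:=\int R_j\to0$ by Lemma 6. Indices with $\epsilon_j=0$ can be ignored. Fix $\varepsilon>0$ and let $n_j=N'(2^{j-1})$. Doob's inequality for the reverse submartingale $e^{t\nu_n(R_j)}$ gives, for $t>0$,
$$\mathbb P\Big(\sup_{n\ge n_j}\nu_n(R_j)>\varepsilon\Big)\le\exp\Big(-t\varepsilon+\frac{n_j\epsilon_j}{b_j}\big(e^{tb_j/n_j}-1\big)\Big).$$
For large $j$, choose $t=(n_j/b_j)\ln(\varepsilon/\epsilon_j)$. The bound is then at most
$$(e\epsilon_j/\varepsilon)^{\varepsilon n_j/b_j}=(e\epsilon_j/\varepsilon)^{c\varepsilon\lambda_{j-1}}.$$
Since $\epsilon_j\to0$, this is eventually smaller than $e^{-C\lambda_{j-1}}$ for any given $C$. By (S) and the Borel–Cantelli lemma, (A.2) holds. ∎

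### B.2. Divergence

Consider model (1), where $W=\psi(X_m)$ will have a density. Then $f_X\le1$ and $f_Y\le1$. Every $(X_J,Y)$ with $J$ a strict subset has a density, since $Y$ contains an absolutely continuous summand independent of the other inputs.

Let $\gamma$ and $\gamma/\Gamma$ be the maximum and minimum of $g$ on $[0,1]^{m-1}\times[0,m]$. At stage $r$ we choose sizes $N_l$ and sets $[0,1]\supset F_1\supset\dots\supset F_L$ such that
$$F_l\text{ consists of }M_l\text{ disjoint intervals of length }h_{N_l},\text{ each containing }W\text{ with probability}\ge2^{-r}/M_l. \tag{B.1}$$
We then put
$$E_l=\{(x,y):x\in[0,1]^{m-1},\ y-\textstyle\sum_ix_i\in F_l\},\qquad |E_l|=M_lh_{N_l}.$$

Take $(x,y)\in E_l$ and $h=h_{N_l}$. With probability at least $h^{m-1}2^{-r}/M_l$, we have $|X_I-x|_\infty\le h$ and $W$ lies in the interval containing $y-\sum_i x_i$. On this event $|Z-(x,y)|_\infty\le mh$. Thus $f*K_h\ge p/|E_l|$ on $E_l$, where $p=c2^{-r}$ and $c\le1$ depends only on $m$.

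The other inequalities in (c), and the last one in (b), hold once $N_1$ is large and $|F_1|$ is small. So it suffices to obtain (B.1), (a), (d) and $\theta_l\ge\theta_*$, with $N_1$ arbitrarily large and $|F_1|$ arbitrarily small.

**Case 1: $\lambda_*:=\inf_j\lambda_j>0$.** Group the indices $j$ by the value $k=\lfloor\log_2N'(2^j)\rfloor$. Each nonempty group is a finite interval, with last element $j_k$. If $j=j_k-i$ is in that group, then $\lambda_j\ge2^{ai}\lambda_{j_k}/2$. Consequently
$$e^{-4C\lambda_j}\le e^{-C\lambda_{j_k}}\,e^{-C2^{ai}\lambda_*}.$$
The last factor is summable in $i$. Since (S) fails, $\sum_ke^{-C\lambda_{j_k}}=\infty$ for every $C$.

Take $\theta_*=\gamma\lambda_*$, which fixes $C_*$. The series with $C=\gamma C_*$ diverges over the even $k$ or over the odd $k$. Choose the $N_l$ among the corresponding sizes $2^{j_k}$, as late as needed, and put $F_l=[0,h_{N_l}]$. Then (a) holds and $\theta_l=\gamma\lambda_{j_k}$. Condition (d) holds for $L$ large.

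Let $\varepsilon_r$ be the last bandwidth $h_{N_L}$ of stage $r$, and define
$$\psi(t)=\sum_{r\ge1}2^{-r}\min(\varepsilon_1,\dots,\varepsilon_r)\,\phi(t-2^{-r}),\qquad\phi(t)=e^{-1/t}1_{t>0}.$$
This function is $C^\infty$, takes values in $[0,1]$, and has a positive derivative on $(0,1]$. Hence $W$ has a density. Moreover $\psi(2^{-r})\le\varepsilon_r$, which gives (B.1) with $M_l=1$.

**Case 2: $\inf_j\lambda_j=0$.** Take $\theta_*=\gamma$, and choose $L$ with $Le^{-2\gamma C_*}\ge\ln R$. Start from $F_0=[0,1]$, $M_0=1$ and $n_0=1$. Recursively choose $N_l$, as large as needed, such that
$$n_l\ge2n_{l-1},\qquad M_{l-1}n_lh_{N_l}\le1 .$$
Then choose a multiple $M_l$ of $M_{l-1}$ with $1\le M_ln_lh_{N_l}\le2$.

Since $M_lh_{N_l}\le2/n_l\le1/n_{l-1}\le|F_{l-1}|$, each interval of $F_{l-1}$ has room for $M_l/M_{l-1}$ disjoint half-open intervals of length $h_{N_l}$. These intervals form $F_l$. We get $\theta_l\in[\gamma,2\gamma]$, so (d) holds.

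Let $\tau_r$ be the uniform law on the last set $F_L$ of stage $r$. It gives mass $1/M_l$ to each interval of $F_l$. Taking for $\psi$ the quantile function of $\sum_r2^{-r}\tau_r$ yields (B.1). ∎

## Appendix C. Proof of Theorem 3

We use two standard facts on regular variation [14, Theorems 1.5.2 and 1.5.6]. First, $N'(N_2)/N'(N_1)\to t^b$ when $N_1\to\infty$ and $N_2/N_1\to t\in(0,\infty)$. Second, for each $\varepsilon>0$ and all $N_1\le N_2$,
$$c\,(N_2/N_1)^{b-\varepsilon}\le N'(N_2)/N'(N_1)\le C\,(N_2/N_1)^{b+\varepsilon}. \tag{C.1}$$

Integrating the gradient bound in (G) along a segment gives a constant $c_g>0$ such that
$$|u-z|\le\frac{c_g}{1+|\ln g(u)|}\quad\Longrightarrow\quad e^{-1}\le\frac{g(z)}{g(u)}\le e. \tag{C.2}$$
Since $g$ is bounded and integrable, (C.2) also implies that $g$ vanishes at infinity.

### C.1. A truncated second moment

Let $\Lambda(t)=\min(t,1/t)^{1/2}$ and $\chi_j=\sum_{|v|\le j}c_v\chi_{j,v}$. The next lemma applies to the histograms built from any law $\mu$ on $\mathbb R^{m'}$, with $m'\in\{1,m\}$.

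**Lemma 8.** *Let $n>0$ and let $G:\mathbb R^{m'}\to(0,\infty)$ be measurable. Let $\Omega$ be a measurable set such that $e^{-1}\le G(z)/G(u)\le e$ whenever $u\in\Omega$ and $|z-u|\le(j+m')\rho_j$. Then*
$$\mathbb E\int_\Omega\min\Big(nG,\frac{\chi_j^2}{nG}\Big)\le C\int\Lambda\Big(\frac{\mu(Q_j(z))+2^{-j}}{n\rho_j^{m'}G(z)}\Big)\,\mu(dz),$$
*where $C$ depends only on $m'$.*

*Proof.* The function $\Psi(t)=\min(\sqrt t,t^2)$ is increasing. It satisfies
$$\min(1,t^2)\le\Psi(t)\le t\Lambda(t),\qquad\Psi(\sigma t)\le\max(\sqrt\sigma,\sigma^2)\Psi(t).$$
For $t_v\ge0$ we have $\sum_vc_vt_v\le(\sum_v\sqrt{c_v})\max_v\sqrt{c_v}\,t_v$. It follows that
$$\Psi\Big(\sum_vc_vt_v\Big)\le C\sum_vc_v^{1/4}\Psi(t_v).$$
Apply this with $t_v=\chi_{j,v}/(nG)$. As $\sum_vc_v^{1/4}<\infty$, it is enough to bound, for each $|v|\le j$,
$$J_v=\mathbb E\int_\Omega\chi_{j,v}\,\Lambda\Big(\frac{\chi_{j,v}}{nG}\Big).$$

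Each observation $Z^i$ contributes mass $2^{-j}$ to $\chi_{j,v}$, spread over $Q_j(Z^i)-\rho_jv$. On that cube, $\chi_{j,v}=\rho_j^{-m'}\hat\mu_j(Q_j(Z^i))$. At its points in $\Omega$, the value of $G$ is within a factor $e$ of $G(Z^i)$. Therefore
$$J_v\le\sqrt e\ \mathbb E\,\Lambda\Big(\frac P{n\rho_j^{m'}G(Z^1)}\Big),\qquad P=\hat\mu_j(Q_j(Z^1)).$$

Given $Z^1=z$, the variable $2^jP-1$ is binomial with parameters $2^j-1$ and $\pi=\mu(Q_j(z))$. For $\mu$-almost every $z$ we have $\pi>0$, and
$$\mathbb E[P\mid z]\le\pi+2^{-j},\qquad\mathbb E[1/P\mid z]=\frac{1-(1-\pi)^{2^j}}{\pi}\le\min(2^j,1/\pi)\le\frac2{\pi+2^{-j}}.$$
The lemma follows from $\mathbb E\Lambda(T)\le\min(\mathbb ET,\mathbb E[1/T])^{1/2}$, applied conditionally on $Z^1$. ∎

We will combine this with an elementary fact. If $t_j>0$ and $t_l\le C2^{-\vartheta(l-j)}t_j$ for all $l\ge j$, with $\vartheta>0$, then
$$\sum_j\Lambda(t_j)\le C'(C,\vartheta). \tag{C.3}$$
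Indeed, let $j_*$ be the first index with $t_j\le1$. Then $t_j\le C2^{-\vartheta(j-j_*)}$ for $j\ge j_*$, and $1/t_j\le C2^{-\vartheta(j_*-1-j)}$ for $j<j_*$. The bound does not depend on the overall scale of $(t_j)$, which is why part 1 needs no tail condition.

### C.2. Proof of parts 1 and 2

Let $n_j=N'(2^j)$. By (C.1), $\nu_{N'(N)}\le C\nu_{n_j}$ on nonnegative functions, for $N\in\mathcal N_j$. By Lemma 6, it suffices to show that $\nu_{n_j}(\Delta_j)$ and $\nu_{n_j}(\Delta_j^Y)$ tend to $0$ a.s.

**Localization.** Let $\Omega_j=\{g\ge2^{-Aj}\}$. Then $\mathbb P(U^1\notin\Omega_j)\le2^{-Aj(1-\alpha)}\int g^\alpha$. Fix $A$ so large that $\sum_jn_j\mathbb P(U^1\notin\Omega_j)<\infty$. Almost surely, $U^1,\dots,U^{n_j}\in\Omega_j$ for all large $j$.

On $\Omega_j$ we have $|\ln g|\le Cj$, while $j^2\rho_j\to0$. By (C.2), Lemma 8 applies with $G=g$ and $\Omega=\Omega_j$ for all $j\ge j_0$.

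**Summability.** Let $\mu$ be the law of $Z$ and put
$$t_j(z)=\frac{\mu(Q_j(z))+2^{-j}}{n_j\rho_j^mg(z)}.$$
The numerator is nonincreasing in $j$, because the cubes are nested. If $b>am$, then (C.1) shows that (C.3) applies, uniformly in $z$.

Under the assumptions of part 2, the numerator is at most $C\rho_j^{m-1}$. Since $b>a$, this gives $t_j(z)\le C2^{-\vartheta j}/g(z)$ for some $\vartheta>0$. Hence $\sum_j\Lambda(t_j(z))\le C(1+|\ln g(z)|)$, which is $\mu$-integrable.

In both cases, Lemma 8 yields
$$\sum_{j\ge j_0}\epsilon_j<\infty\ \text{ a.s.},\qquad\epsilon_j:=\int_{\Omega_j}\min\Big(n_jg,\frac{\chi_j^2}{n_jg}\Big). \tag{C.4}$$

**Truncation.** Put $R_j=1_{\Omega_j}\min(\Delta_j,\chi_j)$. By (A.1) and (A.4),
$$\Delta_j\le R_j+\sum_{|v|>j}c_v\chi_{j,v}\quad\text{on }\Omega_j .$$
The last sum is negligible by (A.3).

Condition on the data and write $\nu_{n_j}(R_j)=\sum_{k\le n_j}\xi_k$, with $\xi_k=R_j(U^k)/(n_jg(U^k))$. Then $n_j\mathbb E\min(1,\xi_1^2)\le\epsilon_j$. So some $\xi_k$ exceeds $1$ with probability at most $\epsilon_j$. The sum $\sum_k\xi_k1_{\xi_k\le1}$ has mean at most $\int\Delta_j$ and variance at most $\epsilon_j$. Therefore
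$$\mathbb P\Big(\nu_{n_j}(R_j)>\int\Delta_j+\varepsilon\Big)\le(1+\varepsilon^{-2})\epsilon_j .$$
By (C.4), Lemma 6 and the Borel–Cantelli lemma, $\nu_{n_j}(\Delta_j)\to0$ a.s.

**The product term.** Fix $x$ with $f_X(x)>0$. Apply Lemma 8 in dimension one to the law of $Y$, with $G=g(x,\cdot)/f_X(x)$ and the section of $\Omega_j$ at $x$. Since $b>a$, (C.3) applies, with a constant independent of $x$. Writing $\chi_j^Y$ for the corresponding histogram sum, we obtain
$$\mathbb E\sum_{j\ge j_0}\int1_{\Omega_j}(x,y)\min\Big(n_jg(x,y),\frac{f_X(x)^2\chi_j^Y(y)^2}{n_jg(x,y)}\Big)dy\le Cf_X(x).$$
Integration in $x$ gives (C.4) with $f_X\chi_j^Y$ in place of $\chi_j$. The truncation step then shows that $\nu_{n_j}(\Delta_j^Y)\to0$ a.s. ∎

### C.3. Proof of part 3

If $b<a$, then $\lambda_j\to0$ and Theorem 2 applies. Assume therefore that $D=b/a\in[1,m]$. Put $T_l=\lfloor lD\rfloor$, so that $1\le T_l-T_{l-1}\le m$.

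We take $f=\sum_{r\ge1}2^{-r}\sigma_r$. Each $\sigma_r$ will be a compactly supported density whose $x$-marginal is uniform on $[0,1)^{m-1}$. Suppose that the earlier stages lie below height $y_*$, with $y_*=0$ for $r=1$. We build $\sigma_r$ above height $y_*+1$.

**Sizes.** In Lemma 7, take $R=2^r$, $\Gamma=e^2$, $\theta_*=1/2$ and $p=c2^{-r}$, where the small constant $c$ depends only on $m$. Choose $l_0$ with $2^{l_0}\ge2R/p$. Then choose $L$ with $(L-l_0)e^{-3C_*}\ge\ln R$.

Let $q$ be a large integer. For $0\le l\le L$, let $N_l$ be the smallest $N$ with $h_N\le2^{-q-l}$, and put $n_l=N'(N_l)$. As $q\to\infty$,
$$2^{q+l}h_{N_l}\to1,\qquad n_l/n_0\to2^{lD}.$$
Let $w$ be the largest integer power of $2$ not exceeding $(\ln n_0)^{-2}$, and let $\gamma=1/(n_0w)$. Since $n_0\to\infty$ and $\ln n_0=O(q)$,
$$\gamma\to0,\qquad w|\ln\gamma|\to0,\qquad w2^q\to\infty .$$

**A region where $g$ is nearly constant.** Partition $[0,1)^{m-1}$ into dyadic cubes of side $w$. For large $q$, we have $g>\gamma/e$ on $[0,1]^{m-1}\times\{y_*+2\}$. As $g$ vanishes at infinity, there is a point above the center of each cube, higher than $y_*+2$, where $g=\gamma/e$.

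Choose one such point for each cube, and call the dyadic cube of $\mathbb R^m$ of side $w$ containing it a *block*. The blocks have total volume $w$ and lie above $y_*+1$. By (C.2), $\gamma e^{-2}\le g\le\gamma$ on them when $q$ is large.

**Nested sets.** For each $1\le l\le L$, partition $\{0,1\}^m$ into $2^{T_l-T_{l-1}}$ classes of equal size. Give each point a word of length $L$. Its $l$-th letter is the class of the vector formed by the $(q+l)$-th binary digits of the point's coordinates. There are $M=2^{T_L}$ words, which we number modulo $M$.

Cut the blocks into cells $2^{-q}(v+[0,1)^m)$ with $v\in\mathbb Z^m$. Give such a cell the word numbered $v_1+\dots+v_m$. Let $E_l$ be the set of points in the blocks whose word agrees with that of their cell in the first $l$ letters. Then $|E_l|=w2^{-T_l}$. Let $\sigma_r$ be the uniform density on $E_L$.

**Marginals.** Translating a point by $2^{-q}$ along an axis preserves its word and advances the word of its cell by one. For large $q$, the number $w2^q$ is a multiple of $M$. Hence $E_L$ occupies exactly a fraction $1/M$ of every axis-parallel segment crossing a block. It follows that the $x$-marginal of $\sigma_r$ is uniform, and that its $y$-marginal is at most $1/w$.

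**Verification of Lemma 7.** We use the indices $l_0<l\le L$. For large $q$, we have $n_l\ge\frac32n_{l-1}$ and
$$\theta_l=(n_l/n_0)2^{-T_l}\in[1/2,3],\qquad\gamma|E_l|\le1/n_0 .$$
This gives (a), (b) and (d).

Let $h=h_{N_l}$. The set $E_l$ is a union of dyadic cubes of side $2^{-q-l}\in[h,2h]$, all with the same $\sigma_r$-mass. Thus $f*K_h\ge p/|E_l|$ on $E_l$.

The other stages are at vertical distance at least $1$, and $K_h(y)\le1$ for $|y|\ge1$. So on $E_l$,
$$f_Y*K_h\le\frac1w+1\le\frac2w\le\frac p{R|E_l|},$$
where the last step uses $T_l\ge l>l_0$. Finally, $N_lh^m\to\infty$ as $q\to\infty$, while $|E_l|\le1$. This proves (c).

**The black box.** Let $F_x^{-1}$ be the quantile function of the density $f(x,\cdot)$. With independent uniform inputs and $I=\{1,\dots,m-1\}$, set
$$Y=F^{-1}_{X_I}\big((X_1+\dots+X_m)\bmod1\big).$$
Then $Z$ has density $f$. Outside a null set, this function is locally affine with a nonzero slope in every input. Hence $(X_J,Y)$ has a density for every strict subset $J$. ∎

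## Appendix D. Proof of Theorem 4

Put $\zeta=1-3\eta/2$. For large $N$, define $x_N>0$ by $f_X(x_N)=N^{-\zeta}$, so that $x_N\asymp\sqrt{\ln N}$. Let
$$B=[x_N,x_N+1/x_N]\times[0,1],\qquad B^+=[x_N-1/x_N,x_N+2/x_N]\times[-1,2].$$
On $B^+$ we have $f_X\asymp N^{-\zeta}$. Note also that $\delta>0$.

**Good sample sizes.** For suitable constants $c$ and $C$, call $N$ *good* if:

- $cN^{-\zeta}\le g_0\le CN^{-\zeta}$ on $B^+$;
- $\|\hat s_N\|_1\ge\delta$;
- the set $S=\{u\in B^+:\hat f_N(u)>g_0(u)/2\}$ has area at most $|B|/4$.

We claim that $\mathbb P(N\text{ is good})\to1$. Since $f_Y$ is uniformly continuous and $Nh_N^2\to\infty$, the estimate $\hat f_{Y,N}$ converges uniformly in probability [15]. This gives the first property, and Lemma 6 gives the second.

For the third, $f*K_{h_N}$ is Gaussian. Its conditional variance in $x$ converges to a value strictly below the variance of $X_I$. Hence $f*K_{h_N}=o(N^{-\zeta})$ uniformly on $B^+$. Markov's inequality, applied to $\int_{B^+}\hat f_N$, proves the claim.

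**Draws with a large contribution.** Condition on the data and fix a large good $N$. A draw from $\hat g$ has the form $U=V^J+\tilde h\xi$. Here $J$ is chosen with probabilities proportional to the weights, and $\xi$ is an independent standard Gaussian vector. Put $\varepsilon=N^{-\eta}/N'$. Call the draw *bad* if:

- (i) $\varepsilon\le e^{-|\xi|^2/2}\le2\varepsilon$;
- (ii) $V^J\in B\setminus S$ and $U\notin S$;
- (iii) no other pilot point is within distance $2\tilde h\ln N$ of $V^J$;
- (iv) $\delta N/4\le\sum_{i\ne J}\omega_i\le8N$.

Since $N'$ is polynomially bounded, (i) gives $|\xi|\le\ln N$. A bad draw therefore has $U\in B^+\setminus S$, so $|\hat s_N(U)|\ge cN^{-\zeta}$. It also has $\omega_J\in[1/2,1]$, and
$$\hat g(U)\le\tilde h^{-2}\Big(\frac{8\varepsilon}{\delta N}+e^{-(\ln N)^2/2}\Big)\le\frac{C\varepsilon}{N\tilde h^2}.$$
Thus one bad draw forces
$$\hat\delta_N^{\rm Opt}\ge\frac{cN^{1-\zeta}\tilde h^2}{\varepsilon N'}\ge cN^{\eta/2}. \tag{D.1}$$

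**Probability of a bad draw.** First consider conditions (i)–(iv) with $J$ replaced by $1$. In dimension two, $e^{-|\xi|^2/2}$ is uniform on $(0,1)$, so (i) has probability $\varepsilon$. Given $\xi$, the values of $V^1$ allowed by (ii) cover at least half of $B$. So (ii) has probability at least $cN^{-\zeta}/\sqrt{\ln N}$.

Given $V^1\in B$, condition (iii) fails with probability at most $CN^{1-\zeta}\tilde h^2\ln^2N=o(1)$. Moreover,
$$\mathbb E\omega_2\le2,\qquad\mathbb E\min(\omega_2,1)\ge\int(g_0-\hat f_N)_+=\tfrac12\|\hat s_N\|_1\ge\delta/2 .$$
By the inequalities of Markov and Chebyshev, (iv) fails with probability at most $1/4+o(1)$.

When the four conditions hold, the index $1$ is selected with probability at least $1/(18N)$. Summing over the $N$ exchangeable indices, a given draw is bad with probability at least $c\varepsilon N^{-\zeta}/\sqrt{\ln N}$.

Given the pilot sample, the $N'$ draws are independent. Each is bad with the same probability $\pi\le\varepsilon\le1/N'$. So at least one is bad with probability at least $N'\pi/2$. Averaging over the pilot sample, (D.1) holds with conditional probability at least
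$$cN^{-1+\eta/2}/\sqrt{\ln N}. \tag{D.2}$$

**Conclusion.** The proportion of good sizes in $\mathcal N_j$ tends to $1$ in probability. Almost surely, it therefore exceeds $1/2$ for infinitely many $j$, and the sum of (D.2) over the good $N$ diverges. The events (D.1) are independent given the data. By the second Borel–Cantelli lemma, infinitely many of them occur. ∎
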